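\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{counterexample}{Counterexample}

\newcommand{\dL}{\ensuremath{\mathsf{dL}}}
\newcommand{\ax}[1]{\textup{\textsf{#1}}}
\newcommand{\LocLip}{\operatorname{LocLip}}
\newcommand{\Face}{\operatorname{Face}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\sgeq}{\succcurlyeq}

\title{Comparison Invariants from Linear Ghosts:\\ A Correction and a Short Derivation}
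\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparison invariants, proposed by Panja and Platzer, are axioms of differential dynamic logic (\dL) that infer control invariance of $h\ge0$ or $h>0$ from an inequality $\dot h+\eta(h,\tau)\ge0$, where $\eta$ is nondecreasing and vanishes at zero. As printed, the scalar and vector axioms are unsound, so they have no proof. This paper gives counterexamples, corrects the axioms, and derives the corrected axioms syntactically by a short argument. The corrected axioms use the same constant input or feedback term in premise and conclusion. The vector axiom also needs a sign condition on the faces of the nonnegative orthant, which is shown to be necessary. For $h>0$, the function $\eta$ is locally Lipschitz and the clock starts at a nonnegative time; for $h\ge0$, neither is needed. The derivation rests on one explicit Darboux cofactor. It uses only linear differential ghosts, and no comparison principle or real induction. Corrected axioms for control barrier functions follow.
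\end{abstract}

\section{Introduction}

A safety argument for a control system usually comes down to showing that some choice of inputs keeps a quantity $h$ nonnegative. Control barrier functions \cite{Ames} do this by limiting the rate at which $h$ may fall in terms of its current value. To use such an argument in a theorem prover, one wants to derive it from the axioms that the prover already trusts.

Panja and Platzer \cite{PP} take up this task in \emph{differential dynamic logic} (\dL) \cite{P12,P17,PT}. Their main results \cite[Theorems~3 and~4]{PP} assert that the \emph{scalar comparison invariants} axiom
\begin{equation}\label{eq:printed}
\begin{split}
&\LocLip(\eta)\land\cG(\eta)\land
[x'=\vf(x,u),\tau'=1\,\&\,Q]\,\exists u\,\bigl(\cU\land\dot h+\eta(h,\tau)\ge0\bigr)\\
&\qquad\to\bigl(h\sgeq0\to\exists u\,[x'=\vf(x,u),\tau'=1\,\&\,Q]\,h\sgeq0\bigr),
\end{split}
\end{equation}
its vector analogue, and the associated proof rules are derivable. Here $\sgeq$ is $\ge$ or $>$, the formula $\cU$ describes a compact set of inputs, and $\cG(\eta)$ says that $\eta$ is nondecreasing and vanishes at zero. Their argument first develops scalar and vector comparison principles. It then adjoins a nonlinear comparison system, estimates its growth, and analyzes the sign of its solution.

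The printed statements are false, so we cannot prove them literally. The premise of \eqref{eq:printed} picks a new input in every state, and these choices need not fit together into a control (Counterexample~\ref{cex:input}). The vector axiom fails even for systems without inputs (Counterexample~\ref{cex:vector}). The proofs in \cite[Appendix~B.2.1]{PP} begin by substituting a polynomial Skolem function for $u$. We prove the resulting closed-loop statement, with the premise assumed for that same feedback. The vector case requires one further hypothesis, which cannot be weakened.

The proof needs no comparison system. Monotonicity of $\eta$ gives $\dot h\ge0$ wherever $h<0$. For every constant $c$, the term $q=1+c^2h$ then satisfies
\[
\dot q\ \ge\ -(1+\dot q^{\,2})\,q^2 .
\]
This is a Darboux inequality, so $q\ge0$ is invariant. As $c$ is arbitrary, $h\ge0$ is invariant. The strict case follows by applying the same observation to one auxiliary term.

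\paragraph{Contributions.}
\begin{enumerate}
\item We derive two sign principles from differential invariants, cuts and linear ghosts (Lemmas~\ref{lem:ext} and~\ref{lem:pos}).
\item We refute \eqref{eq:printed} and derive the scalar axiom for a fixed input or feedback (Theorem~\ref{thm:scalar}). Local Lipschitz continuity and $\tau\ge0$ are assumed only for $h>0$.
\item We derive the vector axiom in the same setting under a face condition on $\veta$ (Theorem~\ref{thm:vector}), and show that this condition is necessary (Proposition~\ref{prop:sharp}).
\item We obtain the correspondingly corrected axioms for control barrier functions (Corollary~\ref{cor:cbf}).
\end{enumerate}

\section{Background: Differential Dynamic Logic}

Only the continuous fragment of \dL\ is needed. We work in the language of \cite{PP}.

\subsection{Syntax and Semantics}

Terms are built from variables, rational constants, sums, products and symbols for continuous functions. Formulas extend first-order real arithmetic by $[\alpha]\phi$, where $\alpha$ is an ordinary differential equation (ODE) $x'=\vf(x)\,\&\,Q$. This formula is true in a state if $\phi$ is true at the end of every solution that starts there and remains in $Q$. Variables without a differential equation keep their values.

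For a term $p$ whose partial derivatives are terms, $\dot p=\sum_j\frac{\partial p}{\partial x_j}f_j$ is its Lie derivative along the ODE at hand. Inequalities between vectors are componentwise, and $e_i$ is the $i$-th unit vector.

\subsection{Proof Calculus}

Besides first-order logic and real arithmetic, we use the following standard principles \cite{P12,P17,PT}. As usual, the axioms that rewrite differentials to Lie derivatives are folded into \ax{DI}.
\begin{align*}
\ax{G}\quad&\text{from }\phi\text{ infer }[\alpha]\phi\\
\ax{K}\quad&[\alpha](\phi\to\psi)\to([\alpha]\phi\to[\alpha]\psi)\\
\ax{V}\quad&\phi\to[\alpha]\phi\qquad(\alpha\text{ changes no free variable of }\phi)\\
\ax{B}\quad&\forall c\,[\alpha]\phi\to[\alpha]\forall c\,\phi\qquad(c\text{ does not occur in }\alpha)\\
\ax{DW}\quad&[x'=\vf(x)\,\&\,Q]Q\\
\ax{DC}\quad&[x'=\vf(x)\,\&\,Q]C\to\bigl([x'=\vf(x)\,\&\,Q]\phi\leftrightarrow[x'=\vf(x)\,\&\,Q\land C]\phi\bigr)\\
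\ax{DI}\quad&[\alpha]\,\dot p\ge0\to(p\ge0\to[\alpha]\,p\ge0)\\
\ax{DG}\quad&[x'=\vf(x)\,\&\,Q]\phi\leftrightarrow\exists y\,[x'=\vf(x),y'=a(x)y+b(x)\,\&\,Q]\phi\qquad(y\text{ fresh})
\end{align*}
Derivations are written in prose. We say that $\phi$ holds \emph{along} $\alpha$ once $[\alpha]\phi$ has been derived from the current assumptions. Two abbreviations are used.

\emph{Pointwise reasoning.} By \ax{G}, \ax{K} and \ax{V}, first-order consequences of formulas that hold along $\alpha$, and of assumptions whose free variables $\alpha$ does not change, also hold along $\alpha$.

\emph{Adding a ghost.} To prove $[\alpha]\phi$, we may extend $\alpha$ by a linear equation for a fresh variable $y$, and assume initially any condition $I$ for which $\exists y\,I$ follows from our assumptions. This is \ax{DG}. Arithmetic facts known along $\alpha$ remain known along the extension: they are moved into the domain by \ax{DC} beforehand and retrieved by \ax{DW}.

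\subsection{Control Systems in \texorpdfstring{\dL}{dL}}

Given a control system $x'=\vf(x,u)$ and a vector of terms $\kappa$, write
\[
\alpha_\kappa\ \equiv\ x'=\vf(x,\kappa),\ \tau'=1\ \&\ Q .
\]
The choice $\kappa=u$ models a constant input, and $\kappa=\kappa(x,\tau)$ models a feedback. In particular, $\exists u\,[\alpha_u]\phi$ asks for one input value that works for the entire run. The formula $\cU(\kappa)$ says that $\kappa$ is admissible. Candidate invariants $h$ and $\vh=(h_1,\dots,h_n)$ do not mention $u$.

\section{Sign Principles}

This section derives two axioms that take the place of the comparison principles. Throughout, $\alpha$ is an arbitrary ODE with a domain constraint. The starting point is the Darboux axiom of Platzer and Tan, whose short derivation we recall.

\begin{lemma}[Darboux Inequality {\cite[Lemma~3.1]{PT}}]\label{lem:dbx}
For every term $g$, the following axiom is derivable.
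\[
\ax{DBX}\quad[\alpha]\,\dot p\ge gp\ \to\ (p\ge0\to[\alpha]\,p\ge0)
\]
\end{lemma}
\begin{proof}
Add ghosts $y'=-gy$ and $w'=\frac12gw$, both starting at $1$. The Lie derivative of $yw^2$ is $0$, so \ax{DI} gives $yw^2\ge1$, and hence $y>0$, along the extended ODE. The Lie derivative of $py$ is $(\dot p-gp)y\ge0$. So \ax{DI} gives $py\ge0$, and hence $p\ge0$.
\end{proof}

\subsection{Nonnegativity}

The first principle says that the premise of \ax{DI} matters only in the exterior of the invariant.

\begin{lemma}[Exterior Invariants]\label{lem:ext}
The following axiom is derivable.
\[
\ax{EXT}\quad[\alpha](p<0\to\dot p\ge0)\ \to\ (p\ge0\to[\alpha]\,p\ge0)
\]
\end{lemma}
\begin{proof}
Let $c$ be a fresh variable and put $q=1+c^2p$, so that $q\ge0$ initially. Along $\alpha$ we have
\[
\dot q\ \ge\ -(1+\dot q^{\,2})\,q^2 .
\]
Indeed, if $q<1$, then $p<0$, so $\dot q=c^2\dot p\ge0$. If $q\ge1$, the right-hand side is at most $-(1+\dot q^{\,2})\le\dot q$. Thus \ax{DBX} with $g=-(1+\dot q^{\,2})q$ gives $[\alpha]\,q\ge0$. Since $c$ is fresh, \ax{B} gives $[\alpha]\forall c\,(1+c^2p\ge0)$. In real arithmetic, this postcondition implies $p\ge0$.
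\end{proof}

\subsection{Positivity}

To stay positive, a nonnegative quantity needs a linear bound on its decay only while it is small. In the second principle, the term $m$ serves as a clock, and the bound is assumed until $m$ reaches a horizon $T$.

\begin{lemma}[Positivity up to a Horizon]\label{lem:pos}
For variables $r,k,T$ that $\alpha$ does not change, the following axiom is derivable.
\begin{align*}
\ax{POS}\quad&r>0\land k\ge0\land[\alpha](p\ge0\land m\ge0\land\dot m\ge0)\\
&\quad{}\land[\alpha](m<T\land p<r\to\dot p+kp\ge0)\ \to\ \bigl(p>0\to[\alpha](m<T\to p>0)\bigr)
\end{align*}
\end{lemma}
\begin{proof}
Add a ghost $y'=ky$ and put $q=py+m-T$. Since $p>0$ and $r>0$ initially, $y$ can be started so large that $y\ge0$, $ry\ge T$ and $q\ge0$. Along the extended ODE, $y\ge0$ holds by \ax{DBX}, and then $ry\ge T$ holds by \ax{DI}.

Wherever $q<0$, we have $m<T$ because $py\ge0$. We also have $py<T\le ry$ because $m\ge0$, and so $p<r$. Therefore $\dot q=(\dot p+kp)y+\dot m\ge0$ there. By \ax{EXT}, $q\ge0$ holds along the ODE. Hence $m<T$ implies $py\ge T-m>0$, and so $p>0$.
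\end{proof}

\section{Control Invariance}

We now turn to the axioms of \cite{PP}. A comparison function $\veta(s,t)=(\eta_1,\dots,\eta_n)$ takes a vector $s\in\mathbb R^n$ and a time $t$. It may contain constant parameters other than $u$. We write $\eta$ when $n=1$.

\begin{definition}[Comparison Functions, after {\cite[Definitions~1 and~4]{PP}}]
Membership in \emph{class $\cG$} and \emph{local Lipschitz continuity} are expressed by
\begin{align*}
\cG(\veta)\equiv{}&\forall t\,\forall s\,\forall\tilde s\,\bigl(\veta(0,t)=0\land(s\le\tilde s\to\veta(s,t)\le\veta(\tilde s,t))\bigr),\\
\LocLip(\veta)\equiv{}&\forall\delta\,\forall a\,\exists r{>}0\,\exists k\,\forall t\,\forall s\,\forall\tilde s\,\bigl(0\le t\le\delta^2\land\|s-a\|^2<r^2\land\|\tilde s-a\|^2<r^2\\
&\hspace{11em}\to\|\veta(s,t)-\veta(\tilde s,t)\|^2\le k^2\|s-\tilde s\|^2\bigr).
\end{align*}
The regularity assumptions for the two kinds of invariant are
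\[
\Reg_{\ge}(\veta)\equiv\mathit{true},\qquad\Reg_{>}(\veta)\equiv\LocLip(\veta)\land\tau\ge0 .
\]
\end{definition}

The conditions $r>0$ and $\tau\ge0$ are used in the proofs of \cite{PP} but are missing from its statements. Neither can be omitted for strict invariants (Appendix~\ref{app:reg}).

We need just one consequence of $\LocLip(\veta)$. For all $T$, $a$ and $i$, there are $r>0$ and $k\ge0$ such that
\begin{equation}\label{eq:lip}
\forall t\,\forall\sigma\,\bigl(0\le t\le T\land0\le\sigma<r\ \to\ \eta_i(a+\sigma e_i,t)\le\eta_i(a,t)+k\sigma\bigr).
\end{equation}
To obtain it, take $\delta^2\ge T$, $s=a+\sigma e_i$ and $\tilde s=a$, and replace $k$ by its absolute value.

\subsection{Scalar Comparison Invariants}

The following counterexample shows why the input quantifier in \eqref{eq:printed} has to be changed.

\begin{counterexample}[Pointwise Inputs]\label{cex:input}
Let $Q\equiv\mathit{true}$, $\cU\equiv u^2\le1$, $\eta(s,t)=s$, and
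\[
x_1'=u-x_1,\qquad x_2'=-(u^2-1)^2-x_2,\qquad h=x_2-x_1^2 .
\]
Then $\dot h+\eta(h,\tau)=x_1^2-2x_1u-(u^2-1)^2$. In every state, this is nonnegative for an input $u=\pm1$ with $x_1u\le0$. So the premises of \eqref{eq:printed}, and those of the associated rule in \cite{PP}, are valid. However, under any constant $u\in\mathbb R$ and from any state, $h$ converges to $-(u^2-1)^2-u^2<0$. Thus $\exists u\,[\alpha_u]\,h\sgeq0$ is false in every state. The axiom and the rule are unsound for both choices of $\sgeq$.

For $h\ge0$, allowing measurable time-varying inputs does not help. From the origin, $e^tx_2(t)$ is nonincreasing, so $x_2\le0$. Keeping $h\ge0$ on an interval $[0,\varepsilon]$ then forces $x_1=x_2=0$ there. The two equations would require $u=0$ and $u^2=1$ almost everywhere on that interval, which is impossible for $\varepsilon>0$.
\end{counterexample}

The step responsible in \cite[Appendix~B.2.1]{PP} replaces an assumption $[\alpha]\exists u\,\phi$ by $[\alpha]\phi$. The corrected axiom assumes the inequality for the input that actually drives the system.

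\begin{theorem}[Scalar Comparison Invariants, Corrected]\label{thm:scalar}
For every vector of terms $\kappa$ and for $\sgeq$ either $\ge$ or $>$, the following axioms and rule are derivable in \dL. Each Lie derivative is taken along the ODE displayed with it.
\begin{align*}
\ax{SCI}_\kappa\quad&\Reg_{\sgeq}(\eta)\land\cG(\eta)\land[\alpha_\kappa]\,\dot h+\eta(h,\tau)\ge0\ \to\ (h\sgeq0\to[\alpha_\kappa]\,h\sgeq0)\\[1ex]
\ax{SCI}_\exists\quad&\Reg_{\sgeq}(\eta)\land\cG(\eta)\land\exists u\,\bigl(\cU\land[\alpha_u]\,\dot h+\eta(h,\tau)\ge0\bigr)\\
&\qquad\to\bigl(h\sgeq0\to\exists u\,(\cU\land[\alpha_u]\,h\sgeq0)\bigr)\\[1ex]
\ax{sCI}_\kappa\quad&\frac{\Gamma\vdash\Reg_{\sgeq}(\eta)\land\cG(\eta)\qquad Q\vdash\cU(\kappa)\land\dot h+\eta(h,\tau)\ge0}
{\Gamma,\ h\sgeq0\vdash[\alpha_\kappa](\cU(\kappa)\land h\sgeq0)}
\end{align*}
\end{theorem}
\begin{proof}
We first derive $\ax{SCI}_\kappa$.

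\emph{Case $\ge$.} Along $\alpha_\kappa$, if $h<0$, then $\dot h\ge-\eta(h,\tau)\ge-\eta(0,\tau)=0$. Apply \ax{EXT}.

\emph{Case $>$.} Along $\alpha_\kappa$, we have $h\ge0$ by the first case and $\tau\ge0$ by \ax{DI}. Let $T$ be fresh and take $r,k$ from \eqref{eq:lip} with $a=0$. Wherever $\tau<T$ and $h<r$, we get $\dot h\ge-\eta(h,\tau)\ge-kh$. So \ax{POS} with $p=h$ and $m=\tau$ gives $[\alpha_\kappa](\tau<T\to h>0)$. This formula does not mention $r$ or $k$, and $T$ was arbitrary. Hence \ax{B} gives $[\alpha_\kappa]\forall T\,(\tau<T\to h>0)$, whose postcondition implies $h>0$.

For $\ax{SCI}_\exists$, apply $\ax{SCI}_\kappa$ to the witness $u$ of the premise and reuse that witness in the conclusion. For $\ax{sCI}_\kappa$, the right premise holds along $\alpha_\kappa$ by \ax{DW}, and then $\ax{SCI}_\kappa$ applies.
\end{proof}

\subsection{Vector Comparison Invariants}

The vector axiom of \cite{PP} is \eqref{eq:printed} with $\vh,\veta$ in place of $h,\eta$. It meets a second obstacle, which has nothing to do with inputs.

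\begin{counterexample}[Coupled Components]\label{cex:vector}
The function $\veta(s,t)=(s_1+s_2,\,s_1+s_2)$ is Lipschitz and of class $\cG$. Let $x_1'=x_2'=-(x_1+x_2)$, $Q\equiv\mathit{true}$ and $\vh=(x_1,x_2)$. Then $\dot{\vh}+\veta(\vh,\tau)=0$ everywhere. Yet the solution from $(1,3)$ has $x_1(t)=2e^{-2t}-1$, which becomes negative.
\end{counterexample}

The cause is a sign. Class $\cG$ makes $\veta$ quasimonotone increasing, whereas a comparison argument for $\dot{\vh}\ge-\veta(\vh,\tau)$ needs this property of $-\veta$. What is required is that the bound never lets a component decrease through its own face of the orthant.

\begin{definition}[Face Condition]
\[
\Face(\veta)\ \equiv\ \bigwedge_{i=1}^n\forall t\,\forall s\,\bigl(s\ge0\land s_i=0\to\eta_i(s,t)\le0\bigr).
\]
\end{definition}

\begin{theorem}[Vector Comparison Invariants, Corrected]\label{thm:vector}
For every vector of terms $\kappa$ and for $\sgeq$ either $\ge$ or $>$, the following axiom is derivable in \dL.
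\begin{align*}
\ax{VCI}_\kappa\quad&\Reg_{\sgeq}(\veta)\land\cG(\veta)\land\Face(\veta)\land[\alpha_\kappa]\,\dot{\vh}+\veta(\vh,\tau)\ge0\\
&\qquad\to(\vh\sgeq0\to[\alpha_\kappa]\,\vh\sgeq0)
\end{align*}
So are the vector forms of $\ax{SCI}_\exists$ and $\ax{sCI}_\kappa$, with $\cG(\veta)\land\Face(\veta)$ in place of $\cG(\eta)$.
\end{theorem}
\begin{proof}
It suffices to prove $[\alpha_\kappa]\,h_i\sgeq0$ for each $i$.

\emph{Case $\ge$.} Wherever $h_i<0$, the vector $s$ with $s_j=\max(h_j,0)$, which exists by real arithmetic, satisfies $\vh\le s$, $s\ge0$ and $s_i=0$. Thus $\dot h_i\ge-\eta_i(\vh,\tau)\ge-\eta_i(s,\tau)\ge0$. Apply \ax{EXT}.

\emph{Case $>$.} Along $\alpha_\kappa$, we have $\vh\ge0$ by the first case and $\tau\ge0$ by \ax{DI}. Add a ghost $m'=1+\|\dot{\vh}\|^2$, started above $\tau$ and all $h_j$, and call the extended ODE $\beta$. Since $\dot m\ge1$ and $\dot m\ge\dot h_j$, axiom \ax{DI} gives $m\ge\tau$ and $m\ge h_j$ for all $j$ along $\beta$.

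Let $T$ be fresh, and let $a$ be the vector with $a_i=0$ and $a_j=T$ for $j\ne i$. Take $r,k$ from \eqref{eq:lip}. Wherever $m<T$ and $h_i<r$, we have $0\le\tau<T$, $a\ge0$ and $\vh\le a+h_ie_i$. Monotonicity, \eqref{eq:lip} and the face condition then give
\[
-\dot h_i\ \le\ \eta_i(\vh,\tau)\ \le\ \eta_i(a+h_ie_i,\tau)\ \le\ \eta_i(a,\tau)+kh_i\ \le\ kh_i .
\]
So \ax{POS} with $p=h_i$ gives $[\beta](m<T\to h_i>0)$. Since $T$ was arbitrary, \ax{B} yields $[\beta]\,h_i>0$.

The other two forms follow exactly as in Theorem~\ref{thm:scalar}.
\end{proof}

For each $i$ and $T$, the proof uses the Lipschitz condition at the single point $a$, and monotonicity does the rest. This is why no compactness argument is needed. The added hypothesis is also unavoidable.

\begin{proposition}[Necessity of the Face Condition]\label{prop:sharp}
Let $\veta$ be continuous, and suppose that $s\ge0$, $s_i=0$ and $\eta_i(s,t)>0$. Then there are an ODE $\alpha$ without inputs, a vector of terms $\vh$, and a state with $\tau=t$ and $\vh>0$, in which $[\alpha]\,\dot{\vh}+\veta(\vh,\tau)\ge0$ is true and $[\alpha]\,\vh\ge0$ is false.
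\end{proposition}

The proof moves along a straight line through the offending face and is given in Appendix~\ref{app:sharp}. Consequently, a class $\cG$ function certifies $\vh\ge0$ for all systems if and only if it satisfies $\Face$. For $\vh>0$, the condition is likewise necessary at all times $t\ge0$, which are the only times that occur in that case.

\subsection{Control Barrier Functions}

Control barrier functions use comparison functions of class $\cK$, written $\cK(\veta)$. These are the class $\cG$ functions that are strictly increasing. Counterexamples~\ref{cex:input} and~\ref{cex:vector} use such functions, so they also refute the barrier function axioms printed in \cite{PP}. The same corrections apply.

\begin{corollary}[Control Barrier Functions, Corrected]\label{cor:cbf}
For every vector of terms $\kappa$, the following axioms are derivable, with no Lipschitz assumption on the comparison function.
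\begin{align*}
&\cK(\eta)\land[\alpha_\kappa]\,\dot h+\eta(h,\tau)\ge0\ \to\ (h\ge0\to[\alpha_\kappa]\,h\ge0)\\
&\cK(\veta)\land\Face(\veta)\land[\alpha_\kappa]\,\dot{\vh}+\veta(\vh,\tau)\ge0\ \to\ (\vh\ge0\to[\alpha_\kappa]\,\vh\ge0)
\end{align*}
\end{corollary}
\begin{proof}
Class $\cK$ implies class $\cG$. Use the case $\ge$ of Theorems~\ref{thm:scalar} and~\ref{thm:vector}.
\end{proof}

\section{Special Instances}

Each of the two corrections disappears in a natural special case. The first covers the usual way of imposing several barrier functions at once. It also covers the reading of \cite[Definition~4]{PP} in which each $\eta_i$ takes the scalar argument $h_i$.

\begin{corollary}[Decoupled Comparison Functions]
If each $\eta_i(s,t)$ depends only on $s_i$ and $t$, then Theorem~\ref{thm:vector} holds without the hypothesis $\Face(\veta)$.
\end{corollary}
\begin{proof}
If $s_i=0$, then $\eta_i(s,t)=\eta_i(0,t)=0$ by $\cG(\veta)$.
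\end{proof}

\begin{corollary}[The Printed Quantifiers]
If $u$ is not free in $\dot h$, then \eqref{eq:printed} is derivable with $\Reg_{\sgeq}(\eta)$ in place of $\LocLip(\eta)$. The same holds for its vector form under $\Face(\veta)$.
\end{corollary}
\begin{proof}
The inner quantifier now binds nothing in the inequality, so the premise implies $[\alpha_u]\,\dot h+\eta(h,\tau)\ge0$. Apply Theorem~\ref{thm:scalar} or~\ref{thm:vector} with $\kappa=u$, and take $u$ itself as the witness.
\end{proof}

\section{Related Work}

\emph{Invariance in Dynamical Systems.}
The semantic content of \ax{EXT} is a classical consequence of the mean value theorem. Conditions imposed only outside the invariant appear in the work of Maghenem and Sanfelice \cite{MS}. Konda, Ames and Coogan \cite[Theorems~1 and~2]{KAC} characterize the time-independent scalar comparison functions whose comparison systems preserve nonnegativity. Their results already show that monotone ones need no Lipschitz assumption. The face condition is the classical criterion for $z'=-\veta(z,t)$ to preserve the nonnegative orthant; see, for example, Haraux \cite{Haraux}. Sogokon \emph{et al.} \cite{SGTP} use vector comparison systems for safety verification. Our contribution is the syntactic derivation, not these semantic facts.

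\emph{Control Invariance.}
Comparison invariants and their formulation in \dL\ are due to Panja and Platzer \cite{PP}, which is the closest earlier work. The ghost $y'=ky$ in Lemma~\ref{lem:pos} is the usual integrating factor and corresponds to their weight $\exp(k\tau)$. Assuming a sufficiently regular feedback that satisfies the barrier inequality is standard in control theory \cite{Ames}. Counterexample~\ref{cex:input} adapts the familiar chattering phenomenon for nonconvex velocity sets.

\emph{Deductive Verification.}
Lemma~\ref{lem:dbx} and its proof belong to Platzer and Tan \cite{PT}. The idea of reducing a barrier condition to a Darboux inequality, with a cofactor built from the Lie derivative, also has a precedent. As we recall it, Tan's thesis \cite{Tan} and the prover KeYmaera~X treat strict barrier certificates in this way, with a cofactor that involves division. Lemma~\ref{lem:ext} handles a nonstrict condition with a cofactor that is polynomial in $q$ and $\dot q$. The complete axiomatizations in \cite{PT,PP2} prove every true semialgebraic invariant of a polynomial ODE. They rely on real induction, existence and uniqueness axioms, and higher Lie derivatives up to an order that depends on the instance. Our derivations use none of these and are the same for all $\vf$, $h$ and $\eta$.

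\section{Conclusion}

The comparison invariant axioms of \cite{PP} do not hold as printed. They become derivable once the input or feedback is fixed, the vector comparison function satisfies the face condition, and, for strict invariants, the Lipschitz radius is positive and the clock starts at a nonnegative time. The derivation reduces to one Darboux inequality, and the comparison function is never differentiated or used as the right-hand side of an ODE. Finding a suitable feedback remains a separate task: by Counterexample~\ref{cex:input}, pointwise feasibility alone does not guarantee that one exists.

\appendix

\section{Proofs of Necessity}

Nothing in this appendix is used in the derivations above.

\subsection{The Face Condition}\label{app:sharp}

\begin{proof}[Proof (Proposition~\ref{prop:sharp})]
Let $\mathbf 1=(1,\dots,1)$, $\varepsilon=\eta_i(s,t)/2>0$ and $v=\varepsilon\mathbf 1-\veta(s,t)$, so that $v_i=-\varepsilon$. By continuity, $v+\veta(x,\tau)\ge0$ on a ball of positive radius around $(s,t)$. Let $Q$ describe this ball, and take
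\[
\alpha\ \equiv\ x'=v,\ \tau'=1\ \&\ Q,\qquad\vh=x,
\]
with $v$ and the center and radius of the ball as constant parameters. Then $\dot{\vh}+\veta(\vh,\tau)\ge0$ throughout $Q$.

Start at $\tau=t$ and $x=s+\lambda\varepsilon\mathbf 1>0$. For sufficiently small $\lambda>0$, the solution stays in $Q$ for the duration $2\lambda$. At the end, $h_i=\lambda\varepsilon-2\lambda\varepsilon<0$.
\end{proof}

\subsection{The Regularity Assumptions}\label{app:reg}

We use a standard example; compare \cite[Example~1]{KAC}. Let $x'=-1$, $Q\equiv0\le x\le1$ and $h=x^3$, and start at $x=1$. Then $h>0$ initially and $h=0$ after one time unit.

The class $\cG$ function $\eta(s,t)=3s^{1/3}$ gives $\dot h+\eta(h,\tau)=3x(1-x)\ge0$ on $Q$. It would satisfy $\LocLip$ vacuously if $r=0$ were allowed. So $r>0$ is needed.

The class $\cG$ function $\eta(s,t)=\max(0,-t)\,s^{1/3}$ vanishes for $t\ge0$, so it satisfies $\LocLip$ with $r>0$. If the clock starts at $\tau=-4$, then $\tau\le-3$ throughout the run, and $\dot h+\eta(h,\tau)\ge3x(1-x)\ge0$. So $\tau\ge0$ is needed as well.

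\end{document}
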